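# Near-optimal pinning of coupled dynamical systems by memoryless Markovian switching of the pinned nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies where a limited number of pinning controllers should be placed and how they should be moved. The nodes are identical and satisfy a one-sided Lipschitz condition. They are linearly coupled in all state components over a weighted digraph, which may switch according to a Markov chain. At most $k$ nodes are pinned at a time, with bounded gain. The controllers move at a bounded mean rate, at least that of the topology. We give a linear program whose value $\Theta$ determines, up to universal constants, the least integrated error at the worst node and mode, with the intrinsic growth of the nodes discounted. Its solution defines a Markov chain that redraws the pinned set without memory and without observing the states. The mean error of this chain is at most $6$ times that of any admissible strategy with continuous monitoring of the whole network, plus $2\tau$, where $\tau$ is the longest mean time between draws. In mean square, the constants are $9$ and $3\tau$. If $\Theta\ge4\tau$, the largest node instability that can be pinned with a given overshoot has order $1/\Theta$. The chain also admits event-triggered diffusions without Zeno behavior. For a fixed undirected network and the total quadratic error, a semidefinite program gives the same type of result with constants $15$ and $9\tau$.

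**Keywords:** pinning control; Markovian switching; selection of pinned nodes; linear programming; event-triggered rule

## 1. Introduction

Pinning control steers a network to a target trajectory by applying feedback at a few nodes and relying on the couplings to reach the others [1, 2]. Its basic design question is which nodes to pin. If the controllers can be reassigned, one must also decide when to move them and what to observe in order to do so.

Lu, Han and Chen [3] considered networks in which one Markov chain drives both the couplings and the pinned set. They proved that event-triggered diffusions give mean square stability when a family of matrix inequalities has diagonal solutions, and they compared continuous with discrete monitoring. In that work the pinned sets and their transition rates are given. Slow and fast switching are treated in [4, 5]. Porfiri and Fiorilli [6] studied a controller that passes rapidly from node to node, where the averaged network governs the outcome. Other schemes monitor all nodes and act on those with the largest errors [7]. These results show that particular schemes work. They leave open how well any scheme can do at a finite switching rate, and how much a Markov chain loses by ignoring the states.

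For fixed controllers, maximizing the smallest eigenvalue of the grounded Laplacian is NP-hard [8]. Greedy selection has guarantees for supermodular error bounds, on fixed and on changing topologies [9]. Recent papers evaluate a given leader set under Markovian switching [10] and give sufficient conditions for unstable agents on jointly connected networks [11]. Time-varying actuator schedules have been studied for controllability Gramians [12, 13], which measure the energy of open-loop inputs. To our knowledge, no earlier result gives a limit for all adaptive pinning strategies with a bounded relocation rate, together with a design that matches it on every network.

This paper gives such a result for full-state coupling, assuming that the controllers may move at least as often as the topology switches. It rests on the following principle. If a controller of gain $\epsilon$ is moved at rate $\rho$, its useful gain at node $i$ is not $\epsilon$ but $1/r_i$, where
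$$r_i=[(\rho I+L)^{-1}]_{ii}+1/\epsilon$$
and $L$ is the Laplacian. No strategy can extract much more than this from a controller (Lemma 1). Randomly placed controllers deliver at least this much, however they interfere with one another (Lemma 3). Placement thus reduces to a linear program. Observing the states and remembering the past improve the integrated mean error by at most a factor $6$, apart from an additive term of two mean switching intervals (Corollary 1). No symmetry or connectivity is needed, and the constants do not depend on the network, the gain or the number of controllers.

Several ideas come from other fields. Replacing small absorbers by a potential proportional to their capacity is classical in homogenization [14]. Comparing an optimal schedule with independent random choices underlies the correlation gap [15]. It also underlies the factor $2$ for randomized scheduling of information updates [16], which is the analogue of our problem for uncoupled nodes. We draw the pinned sets by pivotal sampling [17], whose negative dependence is known [18]. The triggering rule in Proposition 2 is taken from [3].

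Section 2 formulates the problem. Section 3 proves the limit for strategies with continuous monitoring, and Section 4 shows that memoryless switching nearly attains it. Section 5 treats the eigenvalue criterion for undirected networks. Examples, limitations and conclusions follow in Sections 6–8.

## 2. Problem formulation

Consider $m$ nodes with states $x_i\in\mathbb R^n$ and a target trajectory $\dot s=f(s)$:
$$\dot x_i=f(x_i)-\sum_{j=1}^mL_{ij}(\sigma_t)x_j-\epsilon_i(t)(x_i-s),\qquad i=1,\dots,m.\tag{1}$$
Each $L(u)$ is a Laplacian: its row sums vanish and its off-diagonal entries are nonpositive. The coupling strength is absorbed in $L(u)$. The gains satisfy $0\le\epsilon_i(t)\le\epsilon$ and vanish outside the pinned set $\mathcal D_t$, which has at most $k$ elements. Here $0<\epsilon<\infty$, and $1\le k\le m$ is an integer.

Write $\hat x_i=x_i-s$, and let $\|\cdot\|$ be the Euclidean norm. Let $D_S$ be the diagonal indicator matrix of a set $S$, and $\mathbf 1$ the all-ones vector. Inequalities between vectors or matrices are entrywise, except for the semidefinite order $\preceq$.

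The mode $\sigma_t\in\{1,\dots,N\}$ is an irreducible Markov chain with generator $Q=[q_{uu'}]$ and exit rates $q_u=-q_{uu}$. It starts from its stationary law $\pi$. It is Markov with respect to a filtration $\mathcal F_t$, which may include the random choices of the controllers. The case $N=1$ is a fixed network.

Let $q^*_{uu'}=\pi_{u'}q_{u'u}/\pi_u$ be the time-reversed generator. Suppose that $z(t)$ is adapted and absolutely continuous, with $z$ and $\dot z$ bounded on bounded intervals. By Dynkin's formula, $Z(t,u)=\mathbb E[z(t)\mid\sigma_t=u]$ satisfies
$$\dot Z(t,u)=\mathbb E[\dot z(t)\mid\sigma_t=u]+\sum_{u'}q^*_{uu'}Z(t,u').\tag{2}$$

**Definition 1.** The class QUAD$(\alpha)$ consists of the locally Lipschitz maps $f$ such that $(\xi-\xi')^\top(f(\xi)-f(\xi'))\le\alpha\|\xi-\xi'\|^2$ for all $\xi,\xi'\in\mathbb R^n$.

Fix positive *relocation rates* $\rho_u\ge q_u$, and put $\tau=1/\min_u\rho_u$. A *stay* is a maximal time interval during which a given node is pinned and the mode is constant.

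**Definition 2.** A *strategy* assigns to each $f$ and each initial condition an adapted, right-continuous, piecewise constant process $\mathcal D_t$ and progressively measurable gains $\epsilon_i(t)$ as above. It is *admissible* if the number $n_u(t)$ of stays in mode $u$ that begin in $[0,t]$, counted over all nodes, satisfies
$$\mathbb E\,n_u(t)\le k\pi_u(1+\rho_ut)\qquad\text{for all }u\text{ and }t\ge0.\tag{3}$$

A strategy may monitor all states continuously, remember the whole past and randomize. The expected number of sojourns of $\sigma$ in $u$ that begin in $[0,t]$ is $\pi_u(1+q_ut)$. Hence every strategy that changes the pinned set only when $\sigma_t$ jumps, as in [3], is admissible. If $\rho_u>q_u$, each controller may also move whenever its stay has lasted $1/(\rho_u-q_u)$. For $N=1$, condition (3) allows $k$ initial placements and, on average, $k\rho$ further moves per unit time.

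**Definition 3.** For $p\ge1$, the *cost* of a strategy is
$$J_p=\sup\ \max_{i,u}\int_0^\infty e^{-p\alpha t}\,\mathbb E\big[\|\hat x_i(t)\|^p\mid\sigma_t=u\big]\,dt.$$
The supremum is over $f\in{\rm QUAD}(\alpha)$ and initial conditions with $\max_j\|\hat x_j(0)\|\le1$. The infimum of $J_p$ over admissible strategies is denoted by $J_p^*$.

For $\alpha=0$, the costs $J_1$ and $J_2$ are the usual integrated absolute and squared errors. For a fixed network with a fixed pinned set $S$ from which every node is reached, $J_1=\|(L+\epsilon D_S)^{-1}\|_\infty$.

We now introduce the linear program. For a family $v=(v(u))_u$ of vectors in $\mathbb R^m$, put
$$(\mathcal Lv)(u)=L(u)v(u)-\sum_{u'}q^*_{uu'}v(u'),\qquad r_i(u)=\big[(\rho_uI+L(u))^{-1}\big]_{ii}+\frac1\epsilon .$$
Thus $\mathcal L$ is a Laplacian on the pairs $(i,u)$. Let $\Theta$ be the minimum of $a+b$ over all $(a,b,v,y)$ that satisfy
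$$\mathcal Lv+y\ge\mathbf 1\tag{4}$$
and, for all $i$ and $u$,
$$0\le v_i(u)\le a,\qquad 0\le r_i(u)y_i(u)\le b,\qquad\sum_{j=1}^mr_j(u)y_j(u)\le kb.\tag{5}$$

The program has $2mN+2$ variables, and it is feasible with $v=0$, $y=\mathbf 1$. At a pair where $v$ is smallest, $\mathcal Lv\le0$ and hence $y\ge1$. So every feasible point has $b\ge1/\epsilon>0$.

## 3. Continuous monitoring: a limit for all strategies

A controller that remains at one node soon exhausts the error near that node. The first lemma bounds how much it can remove, whatever the other controllers do.

**Lemma 1.** Let $L$ be a Laplacian, $\rho>0$, and $r_i=[(\rho I+L)^{-1}]_{ii}+1/\epsilon$. Suppose that $\dot z=-Lz-\beta$ on $[0,\ell]$, with $z(0)\le\mathbf 1$ and $0\le\beta\le\epsilon z$. Then
$$r_i\int_0^\ell\beta_i(t)\,dt\le\ell+\frac1\rho\qquad\text{for every }i.$$

*Proof.* Put $\beta=0$ for $t>\ell$ and continue $z$ by the same equation. Since $e^{-tL}$ is a stochastic matrix, $z$ remains nonnegative. Let $h(t)=[e^{-tL}]_{ii}$. In the variation of constants formula for $z_i$, the contributions of $\beta_j$, $j\ne i$, are nonpositive. Together with $\beta_i\le\epsilon z_i$, this gives
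$$\frac{\beta_i(t)}\epsilon+\int_0^th(t-t')\beta_i(t')\,dt'\le1,\qquad t\ge0.$$

Multiply by $\psi(t)=\min\{1,e^{-\rho(t-\ell)}\}$ and integrate over $[0,\infty)$. The right side becomes $\ell+1/\rho$. For $t'\le\ell$ and $t\ge t'$ we have $\psi(t)\ge e^{-\rho(t-t')}$. Also $\int_0^\infty e^{-\rho t}h(t)\,dt=[(\rho I+L)^{-1}]_{ii}$. The left side is therefore at least $r_i\int_0^\ell\beta_i$. ∎

**Theorem 1.** There is a probability vector $\nu$ on the pairs $(i,u)$, independent of the strategy, with the following property. Let $f(\xi)=\alpha\xi$ and $s=0$, and let all nodes start at the same unit vector. Then every admissible strategy satisfies
$$\sum_{i,u}\nu_i(u)\,\mathbb E\big[\|\hat x_i(t)\|\mid\sigma_t=u\big]\ge e^{\alpha t}\Big(1-\frac{3t+\tau}\Theta\Big),\qquad t\ge0.\tag{6}$$
Consequently, for every $p\ge1$,
$$J_p^*\ge\frac\Theta{3(p+1)}-\frac\tau3.\tag{7}$$

*Proof.* Let $\mathcal K$ be the set of vectors $\mathcal Lv+y$ such that (5) holds for some $a,b$ with $a+b\le1$. This set is compact and convex. By scaling, the largest possible value of the smallest entry of a vector in $\mathcal K$ is $1/\Theta$. The minimax theorem gives a probability vector $\nu$ such that
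$$\langle\nu,\mathcal Lv+y\rangle\le\frac{a+b}\Theta\qquad\text{whenever (5) holds.}\tag{8}$$

Fix an admissible strategy, and let $\xi$ be the common initial vector. Then $\hat x_i(t)=e^{\alpha t}z_i(t)\xi$, where
$$\dot z=-L(\sigma_t)z-\beta,\qquad\beta_i=\epsilon_i(t)z_i,\qquad z(0)=\mathbf 1 .$$
In particular $0\le z\le\mathbf 1$. Fix $t$, let $Z$ be as in (2), and define
$$v(u)=\int_0^tZ(t',u)\,dt',\qquad y(u)=\frac1{\pi_u}\,\mathbb E\int_0^t\beta(t')\,1_{\{\sigma_{t'}=u\}}\,dt'.$$
Integrating (2) gives
$$\mathbf 1-Z(t,\cdot)=\mathcal Lv+y,\qquad 0\le v\le t\mathbf 1.\tag{9}$$

Apply Lemma 1 to each stay in mode $u$, cut off at time $t$. The expected total length of these stays is at most $k\pi_ut$, and their expected number is bounded by (3). Hence
$$\sum_ir_i(u)y_i(u)\le kt+\frac{k(1+\rho_ut)}{\rho_u}\le k(2t+\tau).$$

Next fix a node $i$, and apply Lemma 1 to each whole sojourn in mode $u$, again cut off at $t$. Since $q_u\le\rho_u$,
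$$r_i(u)y_i(u)\le t+\frac{1+q_ut}{\rho_u}\le2t+\tau.$$
Thus (5) holds with $a=t$ and $b=2t+\tau$. Now (8) and (9) give (6).

By Jensen's inequality and then Bernoulli's inequality,
$$J_p\ge\int_0^\infty\Big(1-\frac{3t+\tau}\Theta\Big)_+^pdt=\frac\Theta{3(p+1)}\Big(1-\frac\tau\Theta\Big)_+^{p+1}\ge\frac\Theta{3(p+1)}-\frac\tau3 .$$
This proves (7). ∎

**Remark 1.** The obstruction is not specific to proportional feedback. Let $n=1$, $f=0$, $s=0$ and $x(0)=\mathbf 1$. Suppose that the pinned nodes receive arbitrary adapted inputs of magnitude at most $\epsilon M$, and that all states remain above $-M$. Then $\tilde z=(x+2M\mathbf 1)/(1+2M)$ satisfies $\dot{\tilde z}\ge-(L(\sigma_t)+\epsilon D_{\mathcal D_t})\tilde z$. So $\tilde z$ dominates the solution with proportional feedback on the same pinned sets. Hence (6) holds with $3t+\tau$ replaced by $(1+2M)(3t+\tau)$. This covers nonlinear, dynamic and bang-bang laws.

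## 4. No monitoring: memoryless switching

Fix an optimal solution $(a,b,v,y)$ of (4)–(5), and put
$$w_i(u)=r_i(u)y_i(u)/b.\tag{10}$$
Each $w(u)$ belongs to $W=\{w\in[0,1]^m:\sum_iw_i\le k\}$. We shall pin node $i$ with probability $w_i(u)$ in mode $u$. The next lemma supplies a suitable law for the pinned set. It is a special case of the negative association of pivotal sampling [17, 18], and we include a short proof.

**Lemma 2.** For $w\in W$ there is a random set $S$ with $|S|\le k$ and $\mathbb P(i\in S)=w_i$ such that
$$\mathbb E\big[1_{\{i\in S\}}\varphi(S\setminus\{i\})\big]\ge w_i\,\mathbb E\,\varphi(S\setminus\{i\})\tag{11}$$
for every $i$ and every set function $\varphi$ that is nonincreasing under inclusion.

*Proof.* We construct $S$ by induction on $m$, with $|S|\le\lceil\sum_iw_i\rceil$. For $m=1$, toss a coin. For $m\ge2$, put $c=w_1+w_2$. Merge nodes $1$ and $2$ into one element, of weight $c$ if $c\le1$ and of weight $c-1$ otherwise. Sample from the resulting $m-1$ weights. Let $X$ indicate that the merged element is chosen, and let $S'$ be the chosen subset of $\{3,\dots,m\}$. Complete $S'$ to $S$ with an independent coin, as follows.

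- Suppose $c\le1$. If $X=0$, add nothing. If $X=1$, add one node $i\in\{1,2\}$, chosen with probability $w_i/c$.
- Suppose $c>1$. If $X=1$, add both nodes. If $X=0$, omit one node $i\in\{1,2\}$, chosen with probability $(1-w_i)/(2-c)$, and add the other.

The marginals and the size bound follow directly. For $i\ge3$, averaging $\varphi$ over the coin gives a nonincreasing function of the smaller sample, so (11) follows by induction.

Let $i=1$; the case $i=2$ is symmetric. We may assume $0<c<2$, since (11) is trivial when $w_1\in\{0,1\}$. If $c\le1$, the induction hypothesis gives
$$\mathbb E[1_{\{1\in S\}}\varphi(S\setminus\{1\})]=\tfrac{w_1}c\,\mathbb E[X\varphi(S')]\ge w_1\mathbb E\varphi(S')\ge w_1\mathbb E\varphi(S\setminus\{1\}).$$
If $c>1$, it gives
$$\begin{aligned}\mathbb E[1_{\{1\notin S\}}\varphi(S\setminus\{1\})]&=\tfrac{1-w_1}{2-c}\,\mathbb E[(1-X)\varphi(S'\cup\{2\})]\\&\le(1-w_1)\mathbb E\varphi(S'\cup\{2\})\le(1-w_1)\mathbb E\varphi(S\setminus\{1\}),\end{aligned}$$
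which is equivalent to (11). ∎

**The memoryless scheme.** Let $\mu_u$ be the law given by Lemma 2 for $w(u)$. A new pinned set is drawn from $\mu_{\sigma_t}$, independently of the past, at the following times:

1. at $t=0$;
2. at every jump of $\sigma_t$;
3. at the rings of a Poisson clock of rate $\rho_u-q_u$, while the mode is $u$.

Pinned nodes use the gain $\epsilon$.

The expected number of draws in mode $u$ up to time $t$ is $\pi_u(1+\rho_ut)$, so the scheme is admissible. The pair $\eta_t=(\sigma_t,\mathcal D_t)$ is a stationary Markov chain with law $\Pi(u,S)=\pi_u\mu_u(S)$. We keep only the states with $\Pi>0$.

The following inequality compares the random controllers with fixed gains $w_i/r_i$.

**Lemma 3.** Let $L,\rho,r_i$ be as in Lemma 1, let $S$ be as in Lemma 2, and put $V={\rm diag}(w_i/r_i)$. For $0<\gamma\le\rho$, define $G^S=(\gamma I+L+\epsilon D_S)^{-1}$ and $\bar G=\mathbb E\,G^S$. Then
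$$\bar G\Big(\gamma I+L+\frac\gamma\rho V\Big)\le I.\tag{12}$$

*Proof.* Each $G^S$ is nonnegative. By the resolvent identity, its entries are nonincreasing in $S$.

Let $G=G^\emptyset$ and $G'=(\rho I+L)^{-1}$. The $i$th column of $G$ is largest at $i$, because a maximum at $j\ne i$ would give $\gamma G_{ji}\le[(\gamma I+L)G]_{ji}=0$. Since $G=G'+(\rho-\gamma)G'G$ and $G'\mathbf 1=\mathbf 1/\rho$, we get $G_{ii}\le G'_{ii}+(1-\gamma/\rho)G_{ii}$. Therefore, for every set $S$,
$$G^S_{ii}+\frac1\epsilon\le G_{ii}+\frac1\epsilon\le\frac\rho\gamma\,r_i .$$

For $i\in S$, the Sherman–Morrison formula now gives
$$\epsilon G^S_{ji}=\frac{G^{S\setminus\{i\}}_{ji}}{G^{S\setminus\{i\}}_{ii}+1/\epsilon}\ge\frac\gamma{\rho r_i}\,G_{ji}^{S\setminus\{i\}}.$$
By (11) and monotonicity,
$$\mathbb E\big[\epsilon 1_{\{i\in S\}}G^S_{ji}\big]\ge\frac{\gamma w_i}{\rho r_i}\,\mathbb E\,G_{ji}^{S\setminus\{i\}}\ge\frac{\gamma w_i}{\rho r_i}\,\bar G_{ji}.$$
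Taking expectations in $G^S(\gamma I+L)+\epsilon G^SD_S=I$ yields (12). ∎

**Theorem 2.** Let $f\in{\rm QUAD}(\alpha)$, $p\ge1$ and $\delta=1/(2\Theta+\tau)$. The memoryless scheme has cost $J_p\le\Theta$. Moreover, for all $i$, $u$ and $t\ge0$,
$$\mathbb E\big[\|\hat x_i(t)\|^p\mid\sigma_t=u\big]\le2e^{(p\alpha-\delta)t}\max_j\|\hat x_j(0)\|^p.\tag{13}$$

*Proof.* **Step 1: reduction to a positive system.** Put $A(u,S)=L(u)+\epsilon D_S$. For almost every $t$,
$$\frac d{dt}\|\hat x_i\|\le\alpha\|\hat x_i\|-\sum_jA_{ij}(\eta_t)\|\hat x_j\|.$$
Let $\zeta_i=\|\hat x_i\|^p$. Convexity gives $p\|\hat x_i\|^{p-1}(\|\hat x_j\|-\|\hat x_i\|)\le\zeta_j-\zeta_i$, and so $\dot\zeta\le(p\alpha I-A(\eta_t))\zeta$. By comparison,
$$\zeta(t)\le e^{p\alpha t}z(t)\max_j\zeta_j(0),\qquad\text{where }\dot z=-A(\eta_t)z,\quad z(0)=\mathbf 1.\tag{14}$$

Let $R=[q^*_{uu'}]+{\rm diag}(\rho_u)$, which is a nonnegative matrix. For a family of vectors $\Psi(u,S)\in\mathbb R^m$, write $\bar\Psi(u)=\sum_S\mu_u(S)\Psi(u,S)$ and
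$$(\mathcal H\Psi)(u,S)=(\rho_uI+A(u,S))\Psi(u,S)-\sum_{u'}R_{uu'}\bar\Psi(u').$$
The time reversal of $\eta_t$ jumps from $(u,S)$ to $(u',S')$ at rate $R_{uu'}\mu_{u'}(S')$. Applying (2) to the chain $\eta_t$ therefore gives
$$\mathbb E[z(t)\mid\eta_t=\cdot\,]=e^{-t\mathcal H}\mathbf 1.\tag{15}$$
The off-diagonal entries of $\mathcal H$ are nonpositive, so $e^{-t\mathcal H}\ge0$. Also $\mathcal H\mathbf 1\ge0$.

**Step 2: supersolutions.** For $\kappa\in\{0,\delta\}$, put
$$g=v+\frac b{1-\kappa\tau}\mathbf 1,\qquad\Theta_\kappa=\frac\Theta{1-\kappa\tau},\qquad c_\kappa=1-\kappa\Theta_\kappa,\qquad\gamma_u=\rho_u-\kappa .$$
Then $0<g\le\Theta_\kappa\mathbf 1$ and $\gamma_u/\rho_u\ge1-\kappa\tau>0$. Moreover $c_0=1$, $\Theta_\delta=1/(2\delta)$ and $c_\delta=1/2$.

Let $V(u)={\rm diag}(w_i(u)/r_i(u))$. By (10), $bV(u)\mathbf 1=y(u)$. Hence (4) gives
$$\Big(\gamma_uI+L(u)+\frac{\gamma_u}{\rho_u}V(u)\Big)g(u)-\sum_{u'}R_{uu'}g(u')\ge(\mathcal Lv+y-\kappa g)(u)\ge c_\kappa\mathbf 1.\tag{16}$$

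Define
$$\Psi_\kappa(u,S)=(\gamma_uI+A(u,S))^{-1}\Big(c_\kappa\mathbf 1+\sum_{u'}R_{uu'}g(u')\Big)\ge0.$$
Average over $S$, and apply first (16) and then Lemma 3. This gives $\bar\Psi_\kappa\le g$. Substituting into the definition of $\mathcal H$, we obtain
$$(\mathcal H-\kappa I)\Psi_\kappa\ge c_\kappa\mathbf 1,\qquad\bar\Psi_\kappa\le\Theta_\kappa\mathbf 1.$$

**Step 3: conclusion.** For every $T>0$,
$$\int_0^Te^{-t\mathcal H}\mathbf 1\,dt\le\int_0^Te^{-t\mathcal H}\mathcal H\Psi_0\,dt\le\Psi_0.$$
Averaging over $S$ and using (14) and (15) gives $J_p\le\Theta$.

Now put $F=\mathbf 1+2\delta\Psi_\delta$. Then $F\ge\mathbf 1$ and $\mathcal HF\ge\delta F$, and so
$$e^{-t\mathcal H}\mathbf 1\le e^{-\delta t}F,\qquad\bar F\le2\cdot\mathbf 1.\tag{17}$$
Together with (14) and (15), this proves (13). ∎

Theorems 1 and 2 combine to give the main result.

**Corollary 1.** Under the assumptions of Section 2, the following hold.

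1. For every $p\ge1$, the cost $J_p$ of the memoryless scheme satisfies
$$J_p^*\le J_p\le\Theta\le3(p+1)J_p^*+(p+1)\tau .$$
2. Suppose that $\Theta\ge4\tau$ and $C\ge2$. Let $\alpha_C$ be the supremum of those $\alpha$ for which some admissible strategy guarantees
$$\mathbb E[\|\hat x_i(t)\|^2\mid\sigma_t=u]\le C\max_j\|\hat x_j(0)\|^2$$
for all $t,i,u$, all initial conditions and all $f\in{\rm QUAD}(\alpha)$. Then
$$\frac2{9\Theta}\le\alpha_C\le\frac{3\ln(16C)}\Theta .$$
For $\alpha<2/(9\Theta)$, the memoryless scheme gives exponential stability in mean square.

*Proof.* The first part follows from (7) and Theorem 2. For the second, $\delta/2\ge2/(9\Theta)$, so (13) gives the lower bound and the stability. At $t=\Theta/6$, the right side of (6) is at least $e^{\alpha\Theta/6}/4$. By Jensen's inequality, any strategy with overshoot $C$ must therefore have $e^{\alpha\Theta/3}\le16C$. ∎

**Remark 2.** If $\Theta\ge4\tau$, the first part gives $J_1\le12J_1^*$ with no additive term. If $\Theta<4\tau$, replace each $\rho_u$ by $\max\{\rho_u,\rho'\}$. The value $\Theta'$ of the new program is continuous in $\rho'$ and at least $1/\epsilon$. Hence $\rho'\Theta'=4$ for some $\rho'>1/\tau$. Every strategy that was admissible remains so, and the new memoryless scheme has $J_1\le\Theta'\le12J_1^*$. It exceeds the original budget by at most four draws, on average, per time $\Theta'$.

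We next connect the design with the results of [3]. First, the designed chain satisfies their matrix condition, with identity inner matrices.

**Proposition 1.** Let $[\tilde q_{\eta\eta'}]$ be the generator of $\eta_t$. If $2\alpha<\delta$, there are diagonal positive definite matrices $P(\eta)$ such that
$$\{P(\eta)[\alpha I-A(\eta)]\}^{sym}+\frac12\sum_{\eta'}\tilde q_{\eta\eta'}P(\eta')\preceq0\qquad\text{for all }\eta,$$
where $\{\cdot\}^{sym}$ denotes the symmetric part.

*Proof.* Since $(\mathcal H-2\alpha I)F>0$ and $F>0$, the matrix $\mathcal H-2\alpha I$ is a nonsingular M-matrix. So there is a positive vector $\psi$ with $(\mathcal H-2\alpha I)^\top\psi=\mathbf 1$. Let $P(\eta)$ have diagonal entries $P_i(\eta)=\psi_i(\eta)/\Pi(\eta)$. Then, for every $j$ and $\eta$,
$$\sum_iP_i(\eta)A_{ij}(\eta)\ge2\alpha P_j(\eta)+\sum_{\eta'}\tilde q_{\eta\eta'}P_j(\eta').$$
For $z\in\mathbb R^m$, the inequality $2z_i(z_i-z_j)\ge z_i^2-z_j^2$ gives $2z_i[A(\eta)z]_i\ge\sum_jA_{ij}(\eta)z_j^2$. Multiply by $P_i(\eta)$, sum over $i$, and apply the preceding display. ∎

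Second, the diffusion and pinning terms can be held constant between events. Let $\theta_i(t)=-\sum_jA_{ij}(\eta_t)\hat x_j(t)$. Node $i$ can compute this term from its neighbors and, if it is pinned, from the target. Consider
$$\dot x_i=f(x_i)+\theta_i(t^i_l),\qquad t_l^i\le t<t^i_{l+1}.\tag{18}$$

**Proposition 2.** Let $f\in{\rm QUAD}(\alpha)$ with $\chi=\delta/2-\alpha>0$, and let $a_0,b_0>0$. Use the memoryless scheme. Let node $i$ trigger at every draw, and also whenever $\|\theta_i(t)-\theta_i(t^i_l)\|$ reaches $a_0e^{-b_0t}$. Then (18) almost surely has no Zeno behavior, and
$$\mathbb E\|\hat x_i(t)\|^2\le2e^{-\chi t}\max_j\|\hat x_j(0)\|^2+\frac{2a_0^2}\chi\int_0^te^{-\chi(t-t')-2b_0t'}dt'.$$
In particular, (18) is exponentially stable at $s(t)$ in mean square.

*Proof.* Let $\zeta_i=\|\hat x_i\|^2$. Step 1 above and Young's inequality give
$$\dot\zeta\le[(2\alpha+\chi)I-A(\eta_t)]\zeta+\chi^{-1}a_0^2e^{-2b_0t}\mathbf 1$$
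up to the first accumulation of events, if there is one.

On any interval $[0,T]$, this bounds the states and hence their derivatives. So $\theta_i$ is uniformly Lipschitz between draws, while the threshold is at least $a_0e^{-b_0T}$. The time from an event of node $i$ to its next threshold event is therefore bounded below. There are almost surely finitely many draws in $[0,T]$, so events do not accumulate.

Finally, compare $\zeta$ with the solution of the corresponding linear equation, and take conditional means as in (15). Variation of constants and (17) give the stated bound, because $2\alpha+\chi-\delta=-\chi$. ∎

## 5. Undirected networks and the eigenvalue criterion

In this section $N=1$, $L=L^\top$ and $\tau=1/\rho$. We measure a strategy by its total quadratic error
$$K=\sup\ \mathbb E\int_0^\infty e^{-2\alpha t}\sum_i\|\hat x_i(t)\|^2dt.$$
The supremum is over $f\in{\rm QUAD}(\alpha)$ and initial conditions with $\sum_i\|\hat x_i(0)\|^2\le1$. Let $K^*$ be the infimum of $K$ over admissible strategies.

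A fixed pinned set $S$ has $K=1/(2\lambda_{\min}(L+\epsilon D_S))$, so $K$ extends the classical eigenvalue criterion to moving controllers. A monitoring strategy may now also exploit where the initial error is concentrated. Define
$$\lambda=\max_{w\in W}\lambda_{\min}\big(L+{\rm diag}(w_i/r_i)\big).\tag{19}$$
This is a semidefinite program, and $\lambda>0$.

**Theorem 3.** For a fixed undirected network, the memoryless scheme built from a maximizer $w$ of (19) has a cost $K$ that satisfies
$$K^*\le K\le\frac1\lambda\le15K^*+9\tau .$$

*Proof.* **Upper bound.** As in Step 1 above, $\|\hat x_i(t)\|\le e^{\alpha t}z_i(t)$, where $\dot z=-A(\eta_t)z$ and $z_i(0)=\|\hat x_i(0)\|$. Take $\gamma=\rho/2$ in Lemma 3. Multiplying (12) on the right by a nonnegative inverse gives
$$0\le\bar G\le\big(\tfrac\rho2I+L+\tfrac12V\big)^{-1}.$$
Since $\frac12(L+V)\preceq L+\frac12V$, the spectral norm of $\bar G$ is at most $2/(\rho+\lambda)$.

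Suppose that the state just before a draw is $z$. The expected integral of $\|z(t)\|^2$ until the next draw is $\frac12z^\top\bar Gz$. The expected value of $\|z(t)\|^2$ at that draw is $\frac\rho2z^\top\bar Gz$. Hence
$$K\le\frac1{\rho+\lambda}\sum_{l\ge0}\Big(\frac\rho{\rho+\lambda}\Big)^l=\frac1\lambda .$$

**An initial state that is hard for all strategies.** By the minimax theorem, there is a positive semidefinite matrix $X$ of trace one with ${\rm tr}\,X(L+{\rm diag}(w_i/r_i))\le\lambda$ for all $w\in W$. Put $\phi_i=\sqrt{X_{ii}}$ and $\lambda_0=\phi^\top L\phi$. For $i\ne j$ we have $X_{ij}\le\phi_i\phi_j$ and $L_{ij}\le0$, so $\lambda_0\le{\rm tr}\,XL$. Thus $\|\phi\|=1$ and
$$\lambda_0+\sum_iw_i\phi_i^2/r_i\le\lambda\qquad\text{for all }w\in W.\tag{20}$$

Take $f(\xi)=\alpha\xi$ and $s=0$, and let $x_i(0)$ be $\phi_i$ times a common unit vector. Under any admissible strategy, $\|\hat x_i\|=e^{\alpha t}z_i$, where $\dot z=-Lz-\beta$, $0\le\beta\le\epsilon z$ and $z(0)=\phi$. Put $\zeta(t)=e^{-tL}\phi$ and $d=\zeta-z$. Then $\dot d=-Ld+\beta$ and $d(0)=0$.

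Fix $T>0$, and define
$$\mathcal I=\int_0^T\beta^\top\zeta\,dt,\qquad B=\int_0^T\beta^\top\phi\,dt.$$
Since $\beta^\top z\ge0$,
$$\mathcal I\ge\int_0^T\beta^\top d\,dt=\tfrac12\|d(T)\|^2+\int_0^Td^\top Ld\,dt.\tag{21}$$

**The effect of one stay.** Let $U\subset[0,T]$ be an interval of length $\ell$, and let $h(t)=[e^{-tL}]_{ii}$. We have $z_i\ge\beta_i/\epsilon$ and $d_i(t)\ge\int_0^th(t-t')\beta_i(t')\,dt'$. Therefore
$$\int_U\beta_i\zeta_i\,dt\ge\frac1\epsilon\int_U\beta_i^2\,dt+\frac12\iint_{U\times U}h(|t-t'|)\beta_i(t)\beta_i(t')\,dt\,dt'.$$

The function $h$ is a convex combination of the functions $e^{-\omega t}$, where $\omega\ge0$ runs over the eigenvalues of $L$. The same combination of the numbers $1/(\rho+\omega)$ equals $r_i-1/\epsilon$.

The kernel $e^{-\omega|t-t'|}$ is positive semidefinite. Consider the measure with density $\omega$ on $U$ and a unit atom at each endpoint. It has mass $2+\omega\ell$, and its integral against the kernel equals $2$ at every point of $U$. The Cauchy–Schwarz inequality for this kernel gives
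$$\frac12\iint_{U\times U}e^{-\omega|t-t'|}\beta_i(t)\beta_i(t')\,dt\,dt'\ge\frac{(\int_U\beta_i)^2}{2+\omega\ell}.$$
Now use $2+\omega\ell\le(\rho+\omega)(\ell+2\tau)$ and $\int_U\beta_i^2\ge(\int_U\beta_i)^2/\ell$ to obtain
$$\Big(\int_U\beta_i\,dt\Big)^2\le\frac{\ell+2\tau}{r_i}\int_U\beta_i\zeta_i\,dt.\tag{22}$$

**Summation over stays.** Let $T_i$ be the smaller of two numbers: $T+2\tau$, and the sum of $\ell+2\tau$ over the stays at node $i$, cut off at $T$. Put $\Omega=\sum_iT_i\phi_i^2/r_i$. Apply (22) either to $[0,T]$ or to the separate stays, according to which number is smaller. The Cauchy–Schwarz inequality then gives
$$B\le\sqrt{\Omega\,\mathcal I}.$$
By (3), $\sum_i\mathbb ET_i\le k(3T+2\tau)$. Hence the vector $(\mathbb ET_i/(3T+2\tau))_i$ lies in $W$, and (20) gives
$$\mathbb E\,\Omega\le(3T+2\tau)(\lambda-\lambda_0).\tag{23}$$

Substituting $\beta=\dot d+Ld$ and integrating by parts, we find
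$$\mathcal I-B=d(T)^\top(\zeta(T)-\phi)+\int_0^Td^\top L(2\zeta-\phi)\,dt.$$
Differentiation in $T$ verifies the identity
$$2\|\zeta(T)-\phi\|^2+\int_0^T(2\zeta-\phi)^\top L(2\zeta-\phi)\,dt=T\lambda_0.$$
By (21) and the Cauchy–Schwarz inequality, $\mathcal I-B\le\sqrt{\mathcal I\,T\lambda_0}$. Hence $\sqrt{\mathcal I}\le\sqrt\Omega+\sqrt{T\lambda_0}$. Using (21) once more,
$$\phi^\top d(T)=B-\int_0^T\phi^\top Ld\,dt\le\sqrt{\mathcal I}\,\big(\sqrt\Omega+\sqrt{T\lambda_0}\big)\le\tfrac43\Omega+4T\lambda_0.$$

Since $\phi^\top\zeta(T)\ge1-T\lambda_0$, inequality (23) yields
$$\mathbb E\|z(T)\|\ge\mathbb E\,\phi^\top z(T)\ge1-\lambda(5T+3\tau).$$
Consequently,
$$K^*\ge\int_0^\infty\big(1-\lambda(5T+3\tau)\big)_+^2\,dT=\frac{(1-3\lambda\tau)_+^3}{15\lambda}\ge\frac1{15\lambda}-\frac{3\tau}5 .$$
This is the last inequality of the theorem. ∎

## 6. Examples

All three examples have $N=1$.

### 6.1. Homogeneous networks

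On a vertex-transitive undirected graph, all $r_i$ have a common value $r$. Summing (4) over the nodes gives $\sum_iy_i\ge m$, so $b\ge mr/k$. This value is attained with $v=0$ and $y=\mathbf 1$. Hence the uniform probabilities $w_i=k/m$ solve the program, and
$$\Theta=\frac1k\Big({\rm tr}\,(\rho I+L)^{-1}+\frac m\epsilon\Big).$$

Consider the $d$-dimensional torus with unit weights, $\epsilon\ge1$ and $m^{-2/d}\le\rho\le1/2$. Compare the sum over its Fourier eigenvalues with an integral. Whenever $\Theta\ge4\tau$, Corollary 1 gives
$$J_1^*\asymp\frac mk\times\begin{cases}\rho^{-1/2},&d=1,\\ \ln(1/\rho),&d=2,\\ 1,&d\ge3,\end{cases}$$
with constants that depend only on $d$.

On a ring with $m/k$ large, any $k$ fixed pins leave an unpinned arc of length about $m/k$, so their cost is at least of order $(m/k)^2$. Memoryless switching at rate $1/2$ reduces this to order $m/k$, and no admissible strategy achieves a smaller order. In dimension three or more, faster switching within the stated range gains only a constant factor.

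### 6.2. Design from the averaged network can fail

Fast-switching theory replaces the controllers by the fixed gains $\epsilon w_i$. For an undirected graph, $\lambda_{\min}(L+\epsilon\,{\rm diag}\,w)\le\epsilon k/m$, with equality for uniform $w$. This criterion therefore always favors uniform switching.

Take a star with unit weights, $k=1$, $\rho=1$ and $\epsilon=m$. At the hub, $r=2/(m+1)+1/m$. Choose $v=0$, $y=m$ at the hub and $v=1$, $y=0$ at the leaves. This point is feasible with $a=1$ and $b=3$, so our scheme has $J_1\le\Theta\le4$.

Now use uniform switching, starting from $z(0)=\mathbf 1$. We have $\sum_i1/r_i\le\sum_i(1+L_{ii})\le3m$. Each node is pinned a fraction $1/m$ of the time. By Lemma 1, the expected decrease of $\sum_iz_i$ up to time $t$ is at most $3(2t+1)$. Hence uniform switching has $J_1\ge m/12-1/2$. Using $\epsilon$ in place of $1/r_i$ thus loses a factor of order $m$.

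### 6.3. Uncoupled nodes

Let $L=0$ and $k=1$, so that $\Theta=m(\tau+1/\epsilon)$. If the pinned node is drawn independently at rate $\rho$ from any fixed law, some node waits at least $(m-1)\tau$ on average before it is first pinned.

A controller that visits the nodes cyclically from a uniformly random start, with stays of length $\tau$, is also admissible. Its cost $J_1$ tends to $(m-1)\tau/2$ as $\epsilon\to\infty$. Letting $m\to\infty$, we see that the factor $6$ for memoryless switching cannot be replaced by any number below $2$.

The cyclic controller stabilizes every $f\in{\rm QUAD}(\alpha)$ with $\alpha<\epsilon/m$. This can exceed $1/\Theta$ by an arbitrary factor. The bound on the overshoot in Corollary 1 is therefore necessary.

## 7. Strengths, limitations and directions for future research

The lower bounds hold for every admissible strategy, including those that know the node dynamics and monitor all states. The matching schemes use no state information to place the controllers, and they are computed from programs of size polynomial in $m$ and $N$. Corollary 1 allows directed graphs, and modes that cannot be stabilized by themselves.

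The results also have limits.

- The coupling acts equally on all state components, and there are no delays.
- The lower bounds concern persistent diffusions. Event-triggered diffusions appear only in the sufficient condition of Proposition 2.
- The cost $J_p$ is the largest conditional mean over nodes and modes. It is not the mean of the largest error.
- The controllers must be allowed to move at least as often as the topology switches.
- When the errors decay faster than the controllers move, the additive term can dominate. Remark 2 removes it for $J_1$ only by allowing extra draws.

Two questions seem especially natural. The first is to find the best universal factor for $J_1$, which lies between $2$ and $6$. The second is whether a similar program describes slow controllers that observe a rapidly switching topology.

## 8. Conclusions

For networks with full-state coupling, whose controllers may move at least as often as the topology switches, one linear program determines the best integrated pinning error up to a universal factor and an additive term of order $\tau$. Its solution gives a memoryless Markov chain for the pinned set that attains this performance. For node instabilities below $1/(4\Theta+2\tau)$, the chain satisfies the matrix condition of [3] and can be used with event-triggered diffusions. A semidefinite program plays the same role for the quadratic error on fixed undirected networks. Under these criteria, a well-chosen Markov chain places the controllers nearly as well as any strategy that monitors the network.
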